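# Counting Switches in Telehealth Control Policies: A Logarithmic Law and an Exception That Never Stabilizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-stage clearing model of Lu, Lewis and Pender, a nurse practitioner (NP) decides after triage whether to treat a patient alone or with one of a smaller number of general physicians (GPs). We ask how many times the optimal decision in a fixed downstream state can reverse as the backlog grows.

Outside a measure-zero set of service rates, the number of reversals is at most logarithmic in the ratio of downstream to upstream holding costs. For those rates it stays bounded as the upstream cost vanishes, unless the ratio of the two downstream costs takes one of finitely many values. The logarithm is attained with four NPs, two GPs, no high-acuity patients, slow triage, and independent care twice as fast as collaboration.

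The exceptional rates cannot be ignored. With one GP, sufficiently many NPs and a high-acuity probability close to one, there are positive rates and costs for which the optimal decision reverses infinitely often.

## 1 Introduction

A clinic recovering from a demand surge needs a rule for when to call a physician. Lu, Lewis and Pender (2026a) study this decision in a model where each NP stays with a patient through triage and treatment, including any wait for a GP. Their heuristics estimate the backlog beyond which the optimal decision stops changing.

When independent care is faster and there are no high-acuity patients, they bound this backlog by a quantity of order $1/h_0$, where $h_0$ is the upstream holding cost. They suggest that the decision then changes at most once. When collaboration is faster, they report an example with two changes and numerical evidence of eventual stabilization.

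We ask how large the number of changes can be. For almost all service rates it is $O(\log(1/h_0))$ as $h_0\to0$. This order is attained in a clinic with four NPs where independent care is faster. At some exceptional rates, with mostly high-acuity patients, the number is infinite although all costs are positive.

Both constructions use delayed feedback. Congestion at the GPs diverts NPs to independent care, which changes when they return to triage and hence the congestion that later patients meet. The effect of one decision can therefore be a damped oscillation.

Section 2 gives the model, the main theorems and the supporting results. Section 3 concludes. The remaining proofs are in Appendix A.

### 1.1 Managerial insights

- **Short rules.** For almost all rates, the optimal rule in each downstream state consists of at most logarithmically many backlog intervals.
- **Intricate rules in small clinics.** With four NPs and two GPs, no bound on the number of intervals holds for all costs.
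- **Low stakes.** The oscillations we construct have exponentially decaying amplitude. They limit exact structural results, but do not conflict with the good reported performance of threshold heuristics.

### 1.2 Literature review

The closest work is Lu et al. (2026a), which builds on a single-stage model (Lu et al., 2026b) and on the case of two NPs and one GP (Lu et al., 2026c). We know of no earlier sharp count of switches for these models. In single-station admission control, monotone dependence on the horizon is the familiar behavior (Lippman and Stidham, 1977).

For general Markov decision processes, Brown (1965) and Bather (1973) showed that finite-horizon optimal decisions can oscillate forever; see Federgruen and Schweitzer (1979). Lewis and Paul (2019) study how turnpike horizons depend on the discount factor. The idea of oscillation around a tie comes from this literature. Its examples choose transition probabilities freely, whereas here three service rates generate the dynamics.

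Our tools are standard: span contraction (Puterman, 1994), invariant cones, the spectral theory of Jacobi matrices (Gantmacher and Krein, 2002), and the splitting of a perturbed Jordan block.

## 2 Model Description and Main Results

There are $N=C^p$ NPs and $C=C^G$ GPs, with $1\le C<N$, and no arrivals. An NP takes a waiting patient through triage (Station 0). The pair then goes to independent care (Station 1) or to collaborative care (Station 2, first-come-first-served with $C$ servers). Afterwards the NP takes the next waiting patient.

With probability $p$ a triaged patient has high acuity and must go to Station 2. Otherwise the NP chooses. Service times are exponential with rates $\mu_0,\mu_1,\mu_2>0$. The holding costs are $h_0\ge0$ and $h_1,h_2>0$.

Let $v(i,j,k,\ell)$ be the minimal expected clearing cost with $i$ patients waiting, $j$ in triage, $k$ at Station 1 and $\ell$ at Station 2. Collaboration is strictly optimal when
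$$D(i,j,k,\ell)=v(i,j-1,k+1,\ell)-v(i,j-1,k,\ell+1)$$
is positive, and independent care is strictly optimal when it is negative.

**Definition 2.1.** Let $k+\ell<N$ and $j=N-k-\ell$. The *switch count* $\mathrm{sw}(k,\ell)$ is the supremum of the integers $m$ for which $D(i,j,k,\ell)$ alternates strictly in sign along some $i_0<\dots<i_m$.

### 2.1 Main results

**Theorem 2.1.** *Fix $N,C,p,\mu_1,\mu_2$ with $C\mu_2/\mu_1\notin\{C,C+1,\dots,N\}$, which holds whenever $\mu_1>\mu_2$. For all but finitely many $\mu_0$, there are a constant $K$ and a finite union $\mathcal H$ of lines through the origin, both independent of the costs, such that*
$$\mathrm{sw}(k,\ell)\le K\log\left(2+\frac{h_1+h_2}{h_0+\operatorname{dist}((h_1,h_2),\mathcal H)}\right)\tag{2.1}$$
*for all $(k,\ell)$, whenever the denominator is positive.*

*Proof.* Combine the two statements of Proposition 2.5. ∎

**Theorem 2.2.** *Let $N=4$, $C=2$, $p=0$, $\mu_1=2$, $\mu_2=1$ and $h_2=2$. For every sufficiently small $\mu_0$ there is $h_1^*=6+\frac54\mu_0+O(\mu_0^2)$ such that, with $\delta=h_0+|h_1-h_1^*|$,*

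1. *$\mathrm{sw}(1,2)=\infty$ if $\delta=0$;*
2. *$\mathrm{sw}(1,2)=\Theta(\log(1/\delta))$ as $\delta\downarrow0$.*

*Proof.* Statement 1 and the lower bound follow from Proposition 2.6. That proposition also places $(h_1^*,2)$ on $\mathcal H$. Hence $\operatorname{dist}((h_1,2),\mathcal H)$ is a positive multiple of $|h_1-h_1^*|$ near $h_1^*$, and Theorem 2.1 gives the upper bound. ∎

**Theorem 2.3.** *Let $C=1$ and $\mu_2=h_2=1$, and let $N$ be sufficiently large. For every $p<1$ sufficiently close to 1, there are $\mu_0,\mu_1>0$ and $\chi\in\mathbb R$ such that $\mathrm{sw}(0,4)=\infty$ for all sufficiently small $h_0>0$, with $h_1=1+\chi h_0$.*

*Proof.* Propositions 2.7 and 2.8 construct the parameters and establish the sign changes. ∎

Both constructions satisfy the assumption $h_1/\mu_1>h_2/\mu_2$ of Lu et al. (2026a). Since $D$ is continuous in the parameters, any prescribed finite number of switches persists on an open parameter set.

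### 2.2 Supporting results

We index values by the number $n=i+j$ of patients who have not finished triage. For $y=(k,\ell)$ put $|y|=k+\ell$, $j(y)=N-|y|$ and $j_n(y)=\min\{n,j(y)\}$. Define $V_n(y)=v(n-j_n(y),j_n(y),k,\ell)$. With unit vectors $e_1,e_2$, set
$$\partial f(x)=f(x+e_1)-f(x+e_2),\qquad Mf(x)=f(x+e_2)+(1-p)\min\{\partial f(x),0\},$$
$$\mathcal Sf(y)=k\mu_1[f(y)-f(y-e_1)]+\min\{\ell,C\}\mu_2[f(y)-f(y-e_2)].$$
For the states in Definition 2.1, $D(i,j,k,\ell)=\partial V_{i+j-1}(k,\ell)$. The optimality equations become
$$\mathcal SV_n=nh_0+kh_1+\ell h_2+\mu_0j_n(MV_{n-1}-V_n),\tag{2.2}$$
where the last term is absent if $j_n=0$.

For $n\ge1$, the stochastic matrix $R_n=(\mathcal S+\mu_0j_n)^{-1}\mu_0j_n$ gives the downstream state found at the next triage completion. For $n\ge N$ it equals a fixed matrix $R$, and
$$V_n=nh_0t+h_1c_1+h_2c_2+RMV_{n-1}.\tag{2.3}$$
Here $t,c_1,c_2$ are the expected integrals of $1,k,\ell$ up to that completion. The expected integral of $\mu_0j$ is one, so $c_1+c_2=Nt-1/\mu_0$.

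Write $\|f\|=\max f-\min f$, and $f\equiv g$ if $f-g$ is constant. For a rule $\alpha(x)\in[0,1]$, let
$$P_\alpha f=R[f(\cdot+e_2)+(1-p)\alpha\,\partial f].$$
For any $f,g$ there is an $\alpha$ with
$$RMf-RMg=P_\alpha(f-g).\tag{2.4}$$
It has $\alpha(x)=0$ if $\partial f(x)$ and $\partial g(x)$ are both positive, and $\alpha(x)=1$ if both are negative.

The maps $M$ and $R_n$ are nonexpansive in $\|\cdot\|$. The map $R$ contracts by the factor $\theta=1-\min_yR(y,0)<1$. Hence $w\equiv c+RMw$ has a solution $w[c]$, unique up to constants and Lipschitz in $c$. For some deterministic $\alpha$ we have $w[c]\equiv Z_\alpha c$, where $Z_\alpha=(I-P_\alpha)^{-1}$ on functions modulo constants.

**Proposition 2.4.** *Let $w_n=w[nh_0t+h_1c_1+h_2c_2]$. For $n\ge N$,*
$$\|V_n-w_n\|\le K\big(h_0+(h_1+h_2)\theta^n\big),$$
*with $K$ independent of the costs.*

Call the rates *regular* if $\tau_\alpha(x):=\partial Z_\alpha t(x)\ne0$ for every $x$ and every deterministic $\alpha$.

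**Proposition 2.5.**

1. *Under the hypothesis of Theorem 2.1, all but finitely many $\mu_0$ give regular rates.*
2. *For regular rates, (2.1) holds with $\mathcal H$ the union, over $x$ and deterministic $\alpha$, of the zero sets of the linear forms $L_{\alpha,x}(h_1,h_2)=\partial Z_\alpha(h_1c_1+h_2c_2)(x)$.*

**Proposition 2.6.** *In the setting of Theorem 2.2, there are $h_1^*=6+\frac54\mu_0+O(\mu_0^2)$, an integer $L$ and $c>0$ with the following properties.*

1. *At $\delta=0$, we have $\partial w[h_1c_1+h_2c_2](1,2)=0$.*
2. *At $\delta=0$, any $L$ consecutive integers $n\ge2$ include one with $\partial V_n(1,2)>c(\mu_0/2)^n$ and one with $\partial V_n(1,2)<-c(\mu_0/2)^n$.*
3. *For small $\delta>0$, $\mathrm{sw}(1,2)\ge c\log(1/\delta)$.*

For the last two results take $C=\mu_2=h_2=1$, $p=1-\varepsilon$, and
$$\mu_0=\frac\lambda N,\qquad \mu_1=a=\frac{1-\lambda}{\vartheta},\qquad(\lambda,\vartheta)\in\Omega=[0.1,0.3]\times[4.9,5.1].\tag{2.5}$$
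Let $P$ and $Z$ be the operators for $\alpha=0$. The matrix $P$ is block triangular in $k$, with diagonal blocks $P^{(k)}$. Let $\rho_0$ be the second largest eigenvalue of $P^{(0)}$ and $\rho_1$ the largest eigenvalue of $P^{(1)}$. Both are real by Lemma A.1.

**Proposition 2.7.** *Fix a large $N$. For every small $\varepsilon>0$, some $(\lambda,\vartheta)\in\Omega$ has $\rho_0=\rho_1$ and, with $w=w[Nt]$,*
$$\partial w(0,0)>0,\quad\partial w(0,1)>0,\quad\partial w(0,4)=0,\quad\partial w(0,5)<0.$$
*There are also a number $\chi$ and a function $u$, bounded as $\varepsilon\to0$, with $\partial u(0,4)=0$ and the following property. For small $h_0>0$ and $h_1=1+\chi h_0$, the sequence $\bar V_n=(1+nh_0/N)w+h_0u$ solves (2.3) modulo constants.*

**Proposition 2.8.** *For these parameters, with $\varepsilon$ and then $h_0$ sufficiently small, $\partial V_n(0,4)$ is positive for infinitely many $n$ and negative for infinitely many $n$.*

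## 3 Conclusion

For regular rates, the worst-case number of switches is of order $\log(1/h_0)$. In the model with high-acuity patients, exceptional rates can produce infinitely many switches with positive costs. We do not know whether infinitely many switches can occur when $p=0$, $h_0>0$ and $\mu_1<\mu_2$.

## A Appendix

### A.1 Preliminaries for supporting results

The lemmas in this subsection concern the family (2.5) and are used only for Propositions 2.7 and 2.8.

Put $b_s=\lambda(1-s/N)$ and $b(y)=b_{|y|}$. Let $\mathcal A=\mathcal S+b$ and $\mathcal Bf(y)=b(y)f(y+e_2)$. Then $P=\mathcal A^{-1}\mathcal B$ and $P^{(k)}=\mathcal A_k^{-1}\mathcal B_k$, where subscripts denote diagonal blocks. An eigenvector of $P^{(k)}$ with eigenvalue $1/z$ satisfies
$$d_\ell f_\ell=zb_{k+\ell}f_{\ell+1}+\mathbf 1_{\ell>0}f_{\ell-1},\qquad d_\ell=b_{k+\ell}+ka+\mathbf 1_{\ell>0}.\tag{A.1}$$

**Lemma A.1.** *The nonzero eigenvalues of each $P^{(k)}$ are positive and algebraically simple. Uniformly on $\Omega$, as $N\to\infty$,*
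$$\rho_0\to\frac{4\lambda}{(1+\lambda)^2},\qquad\rho_1\to\frac{\lambda}{\lambda+a}.$$
*For large $N$, the following hold.*

1. *The blocks with $k\ge2$ have spectral radius below $\rho_1$.*
2. *The eigenvector $\phi$ for $\rho_0$ with $\phi_0=1$ has $\phi_1>0$ and $\phi_\ell<0$ for $\ell\ge2$.*
3. *The eigenvector $\psi$ for $\rho_1$ with $\psi_0=1$ is positive and strictly decreasing.*

*Proof.* Let $J_k$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{b_{k+\ell}/(d_\ell d_{\ell+1})}$. Positive diagonal scalings transform $\mathcal A_k-z\mathcal B_k$ into $I-\sqrt zJ_k$, and $\det(I-zP^{(k)})=\det(I-\sqrt zJ_k)$.

The spectrum of $J_k$ is simple and symmetric about zero, and its $s$-th eigenvector from the top has exactly $s-1$ sign changes. So the nonzero eigenvalues of $P^{(k)}$ are the squares of the positive eigenvalues of $J_k$, and their eigenvectors have the same sign patterns.

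Delete the first row and column of $J_0$. The remaining entries are at most $\sqrt\lambda/(1+\lambda)+o(1)$, so interlacing gives the upper bound for $\rho_0$. The principal submatrix on $1\le\ell\le L$ converges to a Toeplitz matrix with second eigenvalue $\frac{2\sqrt\lambda}{1+\lambda}\cos\frac{2\pi}{L+1}$. Letting $L\to\infty$ gives the lower bound.

A row sum of $P^{(k)}$ is the probability that a triage completion precedes every Station 1 completion. It is at most $\lambda/(\lambda+ka)$. The entrywise limit of $J_1$ has the square-summable eigenvector $\sqrt{d_\ell}\,(\lambda+a)^{\ell/2}$, with eigenvalue $\sqrt{\lambda/(\lambda+a)}$. Using truncations of it as test vectors gives the limit of $\rho_1$. Statement 1 follows.

Equation (A.1) gives $\phi_1=\rho_0$ and $b_1\phi_2=\rho_0[(1+b_1)\rho_0-1]$. The bracket tends to $4\lambda/(1+\lambda)-1<0$. Since $\phi$ changes sign exactly once, Statement 2 follows.

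Finally, let $z=1/\rho_1>1$ and $\pi_\ell=z^\ell b_0\cdots b_{\ell-1}$. Summing (A.1) with weights $\pi_{\ell+1}$ gives
$$\pi_{s+2}(\psi_{s+1}-\psi_s)=\sum_{\ell\le s}\pi_{\ell+1}[a-(z-1)b_{\ell+1}]\psi_\ell.$$
The bracket is strictly increasing in $\ell$, and the full sum vanishes because $b_N=0$. Every proper partial sum is therefore negative. ∎

**Lemma A.2.** *For fixed $\ell$, uniformly on $\Omega$, $\partial Z(Nt)(0,\ell)\to(\vartheta-\ell-1)/(1-\lambda)$ as $N\to\infty$.*

*Proof.* Let $\mathcal L=\mathcal B-\mathcal A$, the generator under permanent collaboration. The function $w=Z(Nt)\equiv Z(c_1+c_2)$ satisfies $\mathcal Lw=gb-|y|$ for a constant $g$. For $w^\infty=k/a+\ell(\ell+1)/(2(1-\lambda))$, substitution gives
$$\mathcal L(w-w^\infty)=\Big(g-\frac1{1-\lambda}\Big)b+\frac{\lambda|y|\ell}{N(1-\lambda)}.$$
Under $\mathcal L$, the coordinate $k$ only decreases, and $\ell$ is dominated by an M/M/1 queue with load $0.3$. Taking stationary means gives $g-1/(1-\lambda)=O(1/N)$. Dynkin's formula up to the hitting time of $(0,0)$ then gives $w(y)-w(0)=w^\infty(y)+O(1/N)$ for fixed $y$. Now apply $\partial$. ∎

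For the next two lemmas, fix a large $N$ and assume $\rho_0=\rho_1=\rho=1/z$. Then $\rho$ is a double eigenvalue of $P$, and every other eigenvalue except 1 has smaller modulus. Its generalized eigenspace has a basis $\Phi,\Xi$ with
$$\Phi(0,\cdot)=0,\quad\Phi(1,\cdot)=\psi,\quad\Xi(0,\cdot)=\phi,\quad\Xi(1,0)=0,$$
$$P\Phi=\rho\Phi,\qquad P\Xi=\rho(\Xi+J\Phi)$$
for some number $J$. With $\pi_\ell$ as above, put $\gamma_\ell=\pi_{\ell+1}\phi_\ell$ and $\Psi(f)=\sum_{\ell<N}\gamma_\ell f(0,\ell+1)$.

**Lemma A.3.** *We have $\Psi(Ru)=\rho\sum_{\ell<N}\gamma_\ell u(0,\ell)$ for every $u$. Moreover, $\Psi P=\rho\Psi$, $\Psi(1)=0$, $\Psi(\Xi)>0$ and $J>0$.*

*Proof.* The weights $\pi_\ell$ symmetrize $\mathcal A_0-z\mathcal B_0$, which annihilates $\phi$. Hence
$$\Psi(f)=\sum_\ell\pi_\ell\phi_\ell(\mathcal Af)(0,\ell).$$
Taking $f=Ru$ gives the first identity. It implies $\Psi P=\rho\Psi$, and therefore $\Psi(1)=0$. Taking $f=\Xi$ gives $2\Psi(\Xi)=\sum_\ell\pi_\ell d_\ell\phi_\ell^2>0$.

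On the block $k=1$, the equation for $\Xi$ reads
$$(z\mathcal B_1-\mathcal A_1)\Xi(1,\cdot)+a\phi=Jz\mathcal B_1\psi.$$
Multiply by $\pi_{\ell+1}\psi_\ell$ and sum. The first term vanishes by symmetry, so $J$ has the sign of
$$\sum_\ell\gamma_\ell\psi_\ell=\sum_\ell\gamma_\ell(\psi_\ell-\psi_1).$$
This is positive by Statements 2 and 3 of Lemma A.1. ∎

The next lemma shows that the terminal condition of the clearing problem excites this mode.

**Lemma A.4.** *If $p=1$, $h_0=0$ and $h_1=h_2=1$, then $\Psi(V_{N-1}-Z(Nt))\ne0$.*

*Proof.* Work on $k=0$. Put $\Delta_i(\ell)=(V_{i+N-\ell+1}-V_{i+N-\ell})(0,\ell)$ for $i\ge-1$, with $\ell<N$ when $i=-1$. By (2.2), for $i\ge0$,
$$d_\ell\Delta_i(\ell)=b_\ell\Delta_i(\ell+1)+\mathbf 1_{\ell>0}\Delta_{i-1}(\ell-1).$$
Multiply by $\rho^\ell\pi_\ell\phi_\ell$, sum, and use (A.1). This gives
$$\Lambda_i=\rho\Lambda_{i-1},\qquad\text{where }\Lambda_i=\sum_{\ell<N}\rho^{\ell+1}\pi_{\ell+1}\phi_{\ell+1}\Delta_i(\ell).$$
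The same computation for a constant sequence shows that the weights in $\Lambda_i$ sum to zero. The weight at $\ell=0$ is positive and the others are negative.

We claim that $\Delta_{-1}$ is nondecreasing and not constant. Let $F(j,\ell)=v(0,j,0,\ell)$ and $Q(j,\ell)=F(j-1,\ell+1)-F(j,\ell)$. With $j=N-\ell-1$,
$$\Delta_{-1}(\ell+1)-\Delta_{-1}(\ell)=Q(j+1,\ell)-Q(j,\ell).$$
By (2.2), $Q(j,0)=0$. For $\ell\ge1$,
$$j\mu_0Q(j,\ell)=F(j,\ell)-F(j,\ell-1)-\ell.$$

Giving one patient the lowest preemptive priority does not change the total expected cost. So $F(j,\ell)-F(j,\ell-1)$ is the mean initial busy period of the GP. This mean equals $\ell+jq_j$, where $q_j$ is the probability that a given triage patient joins that busy period. That happens exactly when the patient finishes triage within the busy period generated by the other patients. Hence $q_j=\mu_0Q(j,\ell)$ is strictly increasing in $j$, which proves the claim.

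It follows that $\Lambda_{-1}<0$, so $\Lambda_i$ is not $o(\rho^i)$. If the lemma failed, the $\phi$-component of $V_{N-1}-Z(Nt)$ on $k=0$ would vanish. Iterating (2.3) would give $\Delta_i(\ell)=g+o(\rho^i)$ for a constant $g$, and hence $\Lambda_i=o(\rho^i)$. This is a contradiction. ∎

### A.2 Proofs of supporting results

In the first two proofs, $K$ denotes constants independent of the costs, and $\bar h=h_1+h_2$.

*Proof of Proposition 2.4.* We have $\|w_n-w_{n-1}\|\le Kh_0$. By (2.3) and contraction,
$$\|V_n-w_n\|\le\theta\|V_{n-1}-w_{n-1}\|+Kh_0.$$
Iterate from $\|V_{N-1}-w_{N-1}\|\le K(h_0+\bar h)$. ∎

*Proof of Proposition 2.5.* Each $\tau_\alpha(x)$ is a rational function of $\mu_0$, and $N\tau_\alpha(x)=L_{\alpha,x}(1,1)$. As $\mu_0\to0$, we have $\theta\to0$, and $c_1+c_2$ tends to the unit-cost value of emptying the downstream stations. Therefore
$$N\tau_\alpha(k,\ell)\to\frac1{\mu_1}-\frac{\max\{C,\ell+1\}}{C\mu_2}\ne0.$$
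So $\tau_\alpha(x)$ has finitely many zeros, which proves Statement 1.

For regular rates, no $L_{\alpha,x}$ vanishes identically, so $\mathcal H$ is a finite union of lines. It suffices to count the $n\ge N$ with $\partial V_n(x)\,\partial V_{n+1}(x)\le0$. For such $n$, Proposition 2.4 gives a deterministic $\alpha$ with
$$|nh_0\tau_\alpha(x)+L_{\alpha,x}(h_1,h_2)|=|\partial w_n(x)|\le K(h_0+\bar h\theta^n).$$

If $\bar h\theta^n\le h_0$, divide by $h_0|\tau_\alpha(x)|$. This confines $n$ to an interval of bounded length for each of the finitely many $\alpha$.

If $\bar h\theta^n>h_0$, then
$$h_0+\operatorname{dist}((h_1,h_2),\mathcal H)\le K(n+1)\bar h\theta^n\le K'\bar h\theta^{n/2}.$$
This bounds $n$ by an expression of the form (2.1). ∎

*Proof of Proposition 2.6.* Write $m=\mu_0$. Take $h_0=0$ and $h_1=6+2m\beta$, with $\beta\in[0,1]$. Let $w=w[h_1c_1+h_2c_2]$. We abbreviate $(k,\ell)$ to $k\ell$ and $f(k,\ell)$ to $f_{k\ell}$.

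**Step 1: a tie.** Let $Gs$ be the solution of $\mathcal Sf=s$ away from $00$, with $f_{00}=0$. Then
$$R_nu\equiv mG[j_n(u-u_{00})]+O(m^2\|u\|),\tag{A.2}$$
and the same holds for $R$ with $j$ in place of $j_n$.

Put $W_n=V_n-V_0$, $W=w-V_0$, $u_n=MV_{n-1}-V_0$ and $u=Mw-V_0$, each shifted to vanish at $00$. By (2.2), $W_n=R_nu_n$ and $W=Ru$. Adding a patient to Station 1 raises $V_0$ by $3+m\beta$. Adding one to Station 2 raises it by $\max\{2,\ell+1\}$. Thus $W,W_1=O(m)$, and $u,u_1=\mathbf 1_{\ell\ge2}+O(m)$.

Formula (A.2) now gives the first two rows of the following table, up to $O(m)$. The last two rows are used in Step 2. All entries with $\ell=0$ are zero.

| | 01 | 11 | 21 | 02 | 12 | 22 | 03 | 13 |
|---|---|---|---|---|---|---|---|---|
| $W/m$ | 0 | 0 | 0 | 1 | 3/4 | 1/2 | 3/2 | 9/8 |
| $W_1/m$ | 0 | 0 | 0 | 1/2 | 1/2 | 1/3 | 1 | 3/4 |
| $s$ | −2 | −1/2 | −1/6 | −3/4 | −3/8 | 0 | −3/8 | 0 |
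| $Gs$ | −2 | −3/2 | −37/30 | −19/8 | −65/32 | −1271/720 | −41/16 | −147/64 |

Consequently $\partial w=1+O(m)$ for $\ell\le1$, and $\partial w_{03}=-1+O(m)$. Also
$$\partial w_{02}=m(\beta-\tfrac34)+O(m^2),\qquad\partial w_{12}=m(\beta-\tfrac58)+O(m^2).$$
By continuity, choose $\beta=\frac58+O(m)$ with $\partial w_{12}=0$. This defines $h_1^*$ and proves Statement 1.

**Step 2: the initial deviation.** Let $E_n=W_n-W$, so that $\partial V_n(1,2)=\partial E_n(1,2)$. Subtracting the equations for $W_2$ and $W$ gives
$$(\mathcal S+mj_2)E_2=mj_2(u_2-u)-m(j-j_2)(u-W).\tag{A.3}$$
The last term is $-m^2\mathbf 1_{\{01\}}+O(m^3)$.

The table shows that, to leading order, $\partial V_1$ equals $m/8$ at $02$ and $5m/24$ at $12$. Both are positive. Hence $(u_2-u)/m$ tends to $-\frac12,-\frac14,-\frac16$ at $01,11,21$. It tends to $-\frac38$ at $02,12,03$, and to zero when $\ell=0$.

The right side of (A.3) is therefore $m^2s+O(m^3)$, and $E_2=m^2Gs+O(m^3)$.

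**Step 3: a limiting recursion.** We have $R_n=R$ for $n\ge3$, because the triage rate at $00$ does not affect $R_n$. So $\|E_n\|=O(m^2)$ uniformly in $n\ge2$. For these $n$, $\partial V_n$ has the sign of $\partial w$ everywhere except possibly at $12$. Thus $E_{n+1}\equiv R\Gamma E_n$, where
$$\Gamma g_{k\ell}=g_{k,\ell+1}\ (\ell\le1),\quad\Gamma g_{02}=g_{12},\quad\Gamma g_{03}=g_{13},\quad\Gamma g_{12}=\underline g:=\min\{g_{22},g_{13}\}.$$

This recursion closes on the states $01,11,21,02,12,22,13$. Normalize by $g_{01}=0$. Every $E_n$ satisfies $3g_{22}=2g_{12}+g_{21}$, since nobody is in triage at $22$.

On the resulting five-dimensional space, $F_m=m^{-1}R\Gamma$ is continuous and positively homogeneous. By (A.2), it converges uniformly on bounded sets to $F_0g=G[j\,\Gamma g]$, renormalized at $01$. Put $X=\frac34g_{11}-\frac32g_{02}$. Solving the triangular system for $g'=F_0g$ gives $g'_{11}=\frac23(X+g_{12})$, $g'_{02}=g_{12}$, and
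$$\begin{aligned}X'&=\tfrac12X-g_{12},&g'_{22}&=\tfrac8{15}X+\tfrac23g_{12}+\tfrac16g_{22}+\tfrac16\underline g,\\ g'_{12}&=\tfrac13X+\tfrac56g_{12}+\tfrac14\underline g,\qquad&g'_{13}&=\tfrac16X+\tfrac{11}{12}g_{12}+\tfrac14g_{13}+\tfrac18\underline g.\end{aligned}\tag{A.4}$$

**Step 4: an invariant cone.** Set
$$Y=2g_{12}+\tfrac12X,\qquad\sigma=g_{22}-\tfrac23Y,\qquad\omega=g_{13}+\tfrac35X-\tfrac25Y,$$
$$\nu=\min\{\sigma+\tfrac14X+\tfrac13Y,\ \omega-\tfrac7{20}X+\tfrac1{15}Y\}.$$
Then (A.4) becomes
$$X'=\tfrac34X-\tfrac12Y,\qquad Y'=\tfrac12X+\tfrac34Y+\tfrac12\nu,$$
$$\sigma'=\tfrac16(\sigma-\nu)-\tfrac1{120}X,\qquad\omega'=\tfrac14\omega-\tfrac3{40}\nu+\tfrac1{160}X.$$

Let $r=\sqrt{X^2+Y^2}$ and
$$\mathcal K=\{|\sigma|\le r/4,\ |\omega|\le r/4,\ |g_{02}|\le r\}.$$
On $\mathcal K$ we have $|\nu|\le\frac23r$. Hence $r'\ge(\frac{\sqrt{13}}4-\frac13)r\ge0.568r$.

According to which term attains $\nu$, the value of $\sigma'$ is $-\frac X{20}-\frac Y{18}$ or $\frac{\sigma-\omega}6+\frac X{20}-\frac Y{90}$. Therefore
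$$|\sigma'|\le0.135r,\qquad|\omega'|\le0.119r,\qquad|g'_{02}|\le0.56r.$$
So $F_0$ maps $\mathcal K\setminus\{0\}$ into the interior of $\mathcal K$. By compactness of $\mathcal K\cap\{r=1\}$, for small $m$ the map $F_m$ also preserves $\mathcal K$, with $r'\ge r/2$.

By Step 2, the limit of $m^{-2}E_2$ has
$$(X,Y,\sigma,\omega,g_{02})=\left(\tfrac{15}{16},\tfrac{13}{32},-\tfrac{13}{360},\tfrac{33}{320},-\tfrac38\right),$$
which is interior to $\mathcal K$. Hence $m^{-n}E_n\in\mathcal K$ for all $n\ge2$, with $r\ge2^{-n}$.

**Step 5: rotation.** We show that $d=g_{22}-g_{13}$ takes both strict signs on every nonzero $F_0$-orbit in $\mathcal K$. Otherwise the orbit follows one of the two linear branches of (A.4). Their characteristic polynomials are
$$(x-\tfrac14)(x^3-\tfrac53x^2+\tfrac{37}{36}x-\tfrac1{30}),\qquad(x-\tfrac16)(x^3-\tfrac{41}{24}x^2+\tfrac{49}{48}x-\tfrac18).$$
Each cubic is strictly increasing and has its real root in $(0,\frac14)$. Its other two roots are nonreal, with positive real part.

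Since $r'\ge0.568r$, the orbit has a nonzero component along a nonreal eigenvalue $\zeta$, and $|\zeta|>\frac14$. The functional $d$ does not vanish on the corresponding eigenvector. If it did, that vector would be an eigenvector of both branches, and $\zeta$ would be a root of both cubics. But their difference is $\frac1{24}x^2+\frac1{144}x+\frac{11}{120}$, whose roots have negative real part.

Thus $d_n=\operatorname{Re}(c_0\zeta^n)+o(|\zeta|^n)$ with $c_0\ne0$. This sequence takes both signs, a contradiction.

By compactness, there are $L$ and $c>0$ such that every $F_0$-orbit from $\mathcal K\cap\{r=1\}$ has $d>2c$ and $d<-2c$ within its first $L$ terms. For small $m$, the same holds for $F_m$ with $c$ in place of $2c$. With Step 4 this proves Statement 2.

Finally, changing $(h_0,h_1)$ by $\delta$ changes the $n$-th one-step cost by $O(\delta(n+1))$. By nonexpansiveness, $V_n$ changes by $O(\delta(n+1)^2)$. The signs in Statement 2 therefore persist for $n$ up to a positive multiple of $\log(1/\delta)$. This proves Statement 3, after decreasing $c$. ∎

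*Proof of Proposition 2.7.* By Lemma A.1, the limit of $\rho_0-\rho_1$ has the sign of $4a-(1-\lambda)^2$. This is negative on the side $\lambda=0.1$ of $\Omega$ and positive on the side $\lambda=0.3$.

For fixed $N$, contraction gives $w=Z(Nt)+O(\varepsilon)$. Take $N$ large and then $\varepsilon$ small. By Lemma A.2, $\partial w(0,4)$ is negative on the side $\vartheta=4.9$ and positive on the side $\vartheta=5.1$. The three other stated signs hold throughout $\Omega$.

The Poincaré–Miranda theorem says that two continuous functions on a rectangle have a common zero if each takes opposite signs on its own pair of opposite sides. This gives the required $(\lambda,\vartheta)$.

Define $M^*$ like $M$, but minimizing only over the actions that are optimal for $w$. The map $RM^*$ is again a contraction. Let $u$ solve
$$u\equiv t-w/N+\chi c_1+RM^*u.$$
It depends continuously on $\chi$. Since $Zc_1\equiv k/a$,
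$$u\equiv Z(t-w/N)+\chi k/a+O(\varepsilon(1+|\chi|)).$$
The intermediate value theorem gives a $\chi$, bounded as $\varepsilon\to0$, with $\partial u(0,4)=0$.

Take $h_0\le\varepsilon$ so small that $h_0\|u\|$ is less than every nonzero $|\partial w(x)|$. Then
$$M(sw+h_0u)=sMw+h_0M^*u\qquad\text{for all }s\ge1.$$
The one-step cost in (2.3) is $(N+nh_0)t+\chi h_0c_1$ modulo constants. Substitution shows that $\bar V_n$ solves (2.3). ∎

*Proof of Proposition 2.8.* Let $E_n=V_n-\bar V_n$, so that $\partial V_n(0,4)=\partial E_n(0,4)$. By (2.4), $E_n\equiv P_{\alpha_n}E_{n-1}$ for $n\ge N$, and hence $\|E_n\|\to0$. For all large $n$, the signs in Proposition 2.7 therefore give
$$\alpha_n(0,0)=\alpha_n(0,1)=0,\qquad\alpha_n(0,5)=1.\tag{A.5}$$

Modulo constants, decompose
$$\rho^{-n}E_n=\xi_n\Xi+\eta_n\Phi+\zeta_n,$$
where $\zeta_n$ lies in the complementary spectral subspace of $P$. Then $\xi_n=\rho^{-n}\Psi(E_n)/\Psi(\Xi)$.

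The set $\Omega\cap\{\rho_0=\rho_1\}$ is compact, and these objects vary continuously on it. The constants below can thus be taken independent of $\varepsilon$ and $h_0$. In particular, there is a uniformly equivalent norm $|\cdot|$ in which $P/\rho$ contracts the complementary subspace by a factor $q<1$.

We have $P_\alpha-P=O(\varepsilon)$ and $\partial\Phi(0,\ell)=\psi_\ell$. By Lemma A.3, one step takes the form
$$\begin{aligned}\xi'&=\xi-\varepsilon\kappa\eta+O(\varepsilon(|\xi|+|\zeta|)),\\ \eta'&=\eta+J\xi+O(\varepsilon(|\xi|+|\eta|+|\zeta|)),\\ |\zeta'|&\le q|\zeta|+O(\varepsilon(|\xi|+|\eta|+|\zeta|)),\end{aligned}\tag{A.6}$$
where
$$\kappa=-\frac1{\Psi(\Xi)}\sum_{\ell<N}\gamma_\ell\,\alpha(0,\ell)\,\psi_\ell.$$
The number $\kappa$ is always bounded. Since $\gamma_\ell<0$ for $\ell\ge2$, condition (A.5) gives $\kappa\ge|\gamma_5|\psi_5/\Psi(\Xi)>0$.

We first show that $(\xi,\eta)$ never vanishes and eventually dominates $\zeta$. Choose $q_1\in(q,1)$ and $A>0$ with $J/A\le(1-q_1)/2$, and put $r=A|\xi|+|\eta|$.

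Because $h_0\le\varepsilon$, the vector $E_{N-1}$ is within $O(\varepsilon)$ of the one in Lemma A.4. So $|\xi_{N-1}|$ is bounded away from zero, and $|\zeta_{N-1}|\le Br_{N-1}$ for a constant $B\ge1$. Whenever $|\zeta|\le Br$ and $\varepsilon$ is small, (A.6) gives
$$r'\ge q_1r,\qquad\frac{|\zeta'|}{r'}\le\frac q{q_1}\frac{|\zeta|}r+O(\varepsilon)\le B.$$
By induction, $r_n>0$ for all $n\ge N-1$, and $|\zeta_n|=O(\varepsilon r_n)$ for all large $n$.

For such $n$, write $(\xi/\sqrt\varepsilon,\eta)$ in polar coordinates with angle $\varphi$. By (A.6),
$$\varphi'-\varphi=\sqrt\varepsilon\,(J\cos^2\varphi+\kappa\sin^2\varphi)+O(\varepsilon).$$
Both $J$ and $\kappa$ lie between positive constants. The angle therefore increases without bound, in steps of order $\sqrt\varepsilon$.

In particular, each of the inequalities $\eta_n>|\xi_n|/\sqrt\varepsilon$ and $-\eta_n>|\xi_n|/\sqrt\varepsilon$ holds infinitely often. At these indices,
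$$\partial V_n(0,4)=\rho^n\eta_n\big(\psi_4+O(\sqrt\varepsilon)\big).$$
Since $\psi_4>0$, both signs occur infinitely often. ∎
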